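\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title{Nonlinear Gains and a Converse Theorem for High-Order Barrier Functions of Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
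\maketitle

\begin{abstract}
This paper determines which safety verification problems can be solved by high-order barrier functions (HOBFs) when the constraint functions are given and only the order and the class $K$ gains may be chosen. The system is autonomous, the system and the constraints are real analytic, the safe set is compact, and the last barrier inequality is strict. In this setting, a condition on the trajectories is shown to be necessary and sufficient for an HOBF to exist. If one constraint function is an observable output, then i) an HOBF certifies a compact initial set if and only if this set, together with the equilibria in the safe set, is robustly safe; and ii) the invariant sets of HOBFs approximate every trapping region that contains these equilibria and satisfies the constraints strictly. The proof encodes the shape of the region in small oscillations of nearly linear gains, and gives no useful bound on the order. In a planar obstacle avoidance example, nonlinear gains succeed while linear gains fail at every order.
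\end{abstract}

\section{Introduction}

To verify the safety of a dynamical system, one has to show that no trajectory from a given initial set ever violates the state constraints. Reachability analysis \cite{mitchell} does this by propagating sets of states. Barrier methods \cite{prajna,ames} instead exhibit an invariant set by means of a differential inequality.

The function that describes a constraint is seldom a barrier function itself. A widely used remedy is to differentiate it, add a class $K$ function of its value, and repeat. We call these class $K$ functions the gains. The resulting high-order barrier functions (HOBFs) were introduced with linear gains in \cite{nguyen,xu} and with nonlinear gains in \cite{xiao,tan}. In \cite{agrawal}, the recursion is continued beyond the relative degree, and in \cite{pond} the gains are computed by optimization. The appeal of the method is that one chooses scalar functions instead of searching for a function of all the states.

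Lyu, Xu and Hong \cite{lyu} regarded the recursion as a cascade of scalar nonlinear systems. From this viewpoint they established input-to-state safety, and proved a small-gain theorem for two interconnected cascades. A trajectory-based small-gain theorem for large-scale systems has since been given in \cite{wang}. These results are sufficient conditions. When a search for gains fails, they do not tell whether another choice would have succeeded.

Converse theorems answer such questions for ordinary barrier functions. Under mild assumptions, every robustly safe system has one \cite{wisniewski,ratschan,liu,maghenem}; see \cite{mestres} for control systems. In these theorems, however, the barrier is a freely chosen function of the state. Higher Lie derivatives also give complete invariance tests \cite{platzer,ghorbal}, but the candidate set must be supplied. To our knowledge, the literature does not characterize what the gains can achieve when the constraint functions are fixed.

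The aim of this paper is to give this characterization for autonomous real-analytic systems with analytic constraints and a compact safe set. We consider HOBFs of arbitrary order whose last inequality is strict, and ask two questions:
\begin{itemize}
\item which initial sets can be certified, and by which invariant sets;
\item whether nonlinear gains certify more than linear gains.
\end{itemize}

In this setting, the contributions are the following.
\begin{itemize}
\item We prove a necessary and sufficient condition for an HOBF to exist. The recursion cannot distinguish states with the same constraint signal, and it cannot reject a state whose constraint signal is a nonnegative constant. Apart from robustness, these are the only obstructions.
\item If one constraint function is observable, the condition reduces to robust safety of the initial set and of the equilibria in the safe set. The gains can then reproduce, to any accuracy, every trapping region that contains these equilibria and satisfies the constraints strictly.
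\item We develop a separation technique based on rapidly oscillating gains. The slope of each gain can be kept within an arbitrarily small percentage of a constant. Nevertheless, we give a polynomial system that such gains certify and that no linear gains certify at any order.
\end{itemize}

Section~\ref{sec:hobf} defines the certificates and derives the obstructions. Section~\ref{sec:converse} presents the separation technique and the converse theorem. Section~\ref{sec:example} treats the example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\textbf{Notations.} For $x\in\R^n$, $|x|$ is the Euclidean norm and $|x|_{\sP}$ is the distance from $x$ to the set $\sP$, whose interior is $\Int\sP$. An extended class $K_\infty$ function is an increasing homeomorphism of $\R$ that vanishes at zero. The vector field $f$ has flow $\varphi_t$ and Lie derivative $Lg=\nabla g\cdot f$. We write $J_Ng=(g,Lg,\ldots,L^Ng)$. Analytic means real analytic, smooth means $C^\infty$, and $\ii$ is the imaginary unit.

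\section{Robust Safety and High-Order Barrier Functions}\label{sec:hobf}

This section derives necessary conditions for the existence of an HOBF. Only smoothness is needed here.

\subsection{Robust Safety}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
with scalar constraint functions $h_1,\ldots,h_p$, where $f$ and $h=(h_1,\ldots,h_p)$ are smooth. Let
\begin{align*}
\sS&=\{x:h_i(x)\ge0\text{ for all }i\},\\
\sS^\circ&=\{x:h_i(x)>0\text{ for all }i\},\\
\E&=\{x\in\sS:f(x)=0\}.
\end{align*}
The safe set $\sS$ is assumed to be compact throughout. An $\eps$-solution is an absolutely continuous curve with $|\dot x-f(x)|\le\eps$ almost everywhere.

\begin{definition}[Robust Safety]\label{def:robust}
A set $\X$ is robustly safe if, for some $\eps>0$, all $\eps$-solutions starting within distance $\eps$ of $\X$ remain in one compact subset of $\sS^\circ$.
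\end{definition}

\begin{definition}[Trapping Region]
A nonempty compact set $\sP$ is a trapping region if $\varphi_t(\sP)\subseteq\Int\sP$ for all $t>0$.
\end{definition}

\begin{remark}
Definition~\ref{def:robust} says that safety survives small external inputs and small errors in the initial state. It is the type of hypothesis used in \cite{ratschan,liu,maghenem}.
\end{remark}

\subsection{High-Order Barrier Functions}

For $i=1,\ldots,p$ and $k=1,\ldots,r$, define
\begin{equation}\label{eq:rec}
\eta_{i,0}=h_i,\qquad
\eta_{i,k}=L\eta_{i,k-1}+\alpha_{i,k}(\eta_{i,k-1}),
\end{equation}
where the gain $\alpha_{i,k}$ is a $C^{r-k}$ function of extended class $K_\infty$. Let
\begin{equation}\label{eq:C}
\C=\{x:\eta_{i,k}(x)\ge0\text{ for all }i\text{ and }0\le k<r\},
\end{equation}
and let $\C^\circ$ be the open set on which all these inequalities are strict.

\begin{definition}\label{def:hobf}
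The function $h$ is a strict HOBF of order $r$, with gains $\alpha_{i,k}$, if
\begin{equation}\label{eq:last}
\eta_{i,r}(x)>0,\qquad\forall x\in\C,\quad i=1,\ldots,p.
\end{equation}
It certifies a set $\X_0$ if, in addition, $\X_0\subseteq\C^\circ$.
\end{definition}

This is the strict version, for several constraints, of the notion in \cite[Def.~2]{tan}.

The $i$th recursion has access to the state only through the derivatives of $h_i$. To express this, write $x\sim_i z$ if $L^kh_i(x)=L^kh_i(z)$ for all $k\ge0$, and let
\[
\E_i=\{x:L^kh_i(x)=0\text{ for all }k\ge1\}.
\]
For analytic data, $x\sim_i z$ means that the signals $h_i(\varphi_t(x))$ and $h_i(\varphi_t(z))$ coincide, and $x\in\E_i$ means that $h_i(\varphi_t(x))$ is constant.

\begin{definition}[Hull]
The hull $\hP$ of a compact set $\sP\subseteq\sS$ consists of all $x\in\sS$ such that, for each $i$, either $x\in\E_i$ or $x\sim_i z_i$ for some $z_i\in\sP$.
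\end{definition}

For each $i$, the condition in this definition describes a closed set, because $\sP$ is compact. Hence $\hP$ is compact. It contains $\sP\cup\E$.

\begin{lemma}\label{lem:nec}
Let $h$ be a strict HOBF. Then
\begin{itemize}
\item[(i)] $\varphi_t(\C)\subseteq\C^\circ$ for all $t>0$;
\item[(ii)] $\hP\subseteq\C$ for every compact $\sP\subseteq\C$;
\item[(iii)] $\X_0\cup\E$ is robustly safe for every compact $\X_0\subseteq\C^\circ$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.} See Appendix I.\hfill$\Box$

\begin{remark}
The equilibria in (iii) matter even if they cannot be reached from $\X_0$. For example, a saddle in $\sS$ whose unstable manifold leaves $\sS$ rules out strict HOBFs of all orders.
\end{remark}

\section{Converse Theorem for Safety Verification}\label{sec:converse}

This section shows that, for analytic data, Lemma~\ref{lem:nec} lists all the obstructions.

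It is convenient to normalize \eqref{eq:rec}. Given $\delta\in(0,1)$, a \emph{$\delta$-chain} is a finite sequence of scalar functions $\zeta_0,\zeta_1,\ldots$ with
\begin{equation}\label{eq:step}
\zeta_k=\psi_k(\zeta_{k-1})+\tau_kL\zeta_{k-1},
\end{equation}
where $\tau_k>0$ and $\psi_k:\R\to\R$ is analytic with $\psi_k(0)=0$ and $|\psi_k'-1|\le\delta$. Put $c_0=1$ and $c_k=c_{k-1}/\tau_k$. Then $\eta_k=c_k\zeta_k$ satisfies the recursion \eqref{eq:rec} with
\begin{equation}\label{eq:gain}
\alpha_k(s)=c_k\psi_k(s/c_{k-1}).
\end{equation}
This gain is analytic and satisfies $|\tau_k\alpha_k'-1|\le\delta$, so it is of extended class $K_\infty$.

\subsection{Separation Technique}

We need two kinds of chains. The first is an auxiliary linear chain that shifts a function along the flow.

\begin{lemma}\label{lem:shift}
Let $f$ and $F:\R^n\to\R$ be analytic, and let $\Q$ be a compact set whose solutions exist on $[0,T]$. Define
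\begin{equation}\label{eq:shift}
F_k=\prod_{l=1}^k\Big(1+\frac{L}{\lambda l}\Big)F,\qquad
T_k=\sum_{l=1}^k\frac1{\lambda l}.
\end{equation}
Then $F_k(x)-F(\varphi_{T_k}(x))\to0$ as $\lambda\to\infty$, uniformly over $x\in\Q$ and over all $k$ with $T_k\le T$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix II.\hfill$\Box$
\vskip5pt

Shifting a constraint only reveals violations that will actually occur. To obtain an invariant set, one may also have to reject states that remain strictly safe forever, such as an unstable periodic orbit with unsafe trajectories nearby. The second kind of chain creates an artificial violation for these states. It is the main technical result of the paper.

\begin{lemma}[Separation]\label{lem:sep}
Let $f$ and $h_i$ be analytic, and let $\sP$ be a nonempty compact set on which $h_i>0$. Let $\Z$ be a compact set such that $\Z\cap\E_i=\emptyset$ and $z\not\sim_i x$ for all $z\in\Z$ and $x\in\sP$. Suppose that the solutions from $\Z$ exist on $[0,t_0]$, where $t_0>0$. Then, for every $\delta\in(0,1)$, there is a $\delta$-chain from $h_i$ to a function $F$ such that
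\begin{itemize}
\item[(i)] every member of the chain, including $F$, is positive on $\sP$;
\item[(ii)] for every $z\in\Z$, $F(\varphi_t(z))<0$ for some $t\in[0,t_0]$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.} See Appendix III.\hfill$\Box$

\begin{remark}
The ingredients have classical origins. For linear systems and equal steps, products such as \eqref{eq:shift} give the Euler auxiliary system \cite{blanchini}, and products with harmonic steps occur in the inversion of convolution transforms \cite{hirschman}. The proof of Lemma~\ref{lem:sep} adapts the polynomial criterion for the density of ridge functions \cite{lin}. It also uses perturbations of small amplitude and high frequency to control derivatives, an idea familiar from \cite{nash}.
\end{remark}

\subsection{Converse Theorem for High-Order Barrier Functions}

We can now state the main result.

\begin{theorem}\label{thm:main}
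Let $f$ and $h$ be analytic, let $\sS$ be compact, and let $\X_0$ be nonempty and compact. The following are equivalent.
\begin{itemize}
\item[(i)] For some order and some gains, $h$ is a strict HOBF that certifies $\X_0$.
\item[(ii)] There is a compact forward invariant set $\sP$ with $\X_0\subseteq\sP\subseteq\sS^\circ$ such that every solution starting in $\hP$ reaches $\Int\sP$.
\end{itemize}
Moreover, let $\sP$ be as in (ii). Let $\mathcal U$ be an open set containing $\hP$, let $\mathcal R$ be a compact set whose solutions reach $\Int\sP$, and let $\delta\in(0,1)$. Then the strict HOBF can be chosen so that
\begin{equation}\label{eq:sandwich}
\sP\subseteq\C^\circ\subseteq\C\subseteq\mathcal U,
\end{equation}
all $\eta_{i,r}$ are positive on $\mathcal R$, and the gains are analytic with
\begin{equation}\label{eq:slope}
(1-\delta)a_{i,k}\le\alpha_{i,k}'(s)\le(1+\delta)a_{i,k},\qquad\forall s\in\R,
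\end{equation}
for some constants $a_{i,k}>0$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix IV.\hfill$\Box$
\vskip5pt

Four remarks explain the scope of the theorem and the structure of its proof.

\begin{remark}[Role of the Assumptions]
Compactness of $\sS$ can be arranged by adding a constraint $R^2-|x|^2\ge0$. The order must be left free, even for $n=1$. Take $\dot x=2-x$, $\X_0=\{2\}$ and $h(x)=1-2x^{N}(x-2)^2$ with $N\ge2$ even. Condition (ii) holds with a small interval around $2$. If $r\le N$, then $J_{r-1}h(0)=(1,0,\ldots,0)$, so $0\in\C$ for all gains. The solution from $0$ reaches the unsafe state $1$, so every certificate has $r>N$. If $x^N$ is replaced by $e^{1-1/x^2}$, the same argument excludes all orders. Thus Theorem~\ref{thm:main} does not extend as stated to all smooth data.
\end{remark}

\begin{remark}[Relation to Earlier Results]
The converse theorems of \cite{wisniewski,ratschan,liu,maghenem} construct a new function of $n$ variables, whereas Theorem~\ref{thm:main} keeps $h$ and selects only scalar gains. For two interconnected subsystems with constraints $h_1(x_1)$ and $h_2(x_2)$, \eqref{eq:rec} is the pair of cascades of \cite{lyu} with zero external input. Theorem~\ref{thm:main} says exactly when such cascades, prolonged far enough, form a strict certificate. No condition is placed on the size or sign of the coupling. Beyond the relative degree, however, $\eta_{i,k}$ generally depends on both subsystem states. The theorem therefore does not replace the small-gain condition as a scalable test, and it does not provide the estimates of \cite{lyu} for large inputs.
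\end{remark}

\begin{remark}[Difficulties in the Proof]
Each gain acts on a single scalar and must be increasing. Every intermediate function is itself a constraint, so it must stay positive on $\sP$. In addition, a modification of one gain is differentiated by all later steps. This multiplies it by a high power of the speed of its argument, and that speed may be much larger on $\sP$ than on the states to be rejected.
\end{remark}

\begin{remark}[Outline of the Proof]
The gains are constructed in three steps.
\begin{itemize}
\item \textbf{Step 1:} Build a linear chain $q_0,q_1,\ldots$ for which a sum $\sum_b g_b(q_b)$ of nonnegative scalar functions separates $\sP$ from the states to be rejected.
\item \textbf{Step 2:} At each $q_b$, insert a block of short steps whose gains carry a tiny oscillation. Interference within the block cancels the dependence on speed. The oscillations become visible only in the last function $F$, where their envelope approximates $\sum_b g_b(q_b)$ on the states to be rejected and is too small to change the sign of $F$ on $\sP$.
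\item \textbf{Step 3:} Shift $F$ along the flow. This removes every state that is about to meet a negative value of $F$. The remaining states flow into $\sP$, which yields \eqref{eq:last}.
\end{itemize}
\end{remark}

Call $h_i$ \emph{observable} if $x\sim_i z$ implies $x=z$ for all $x,z$ in some neighborhood of $\sS$. In this case the hull can be eliminated.

\begin{corollary}\label{cor:obs}
Under the assumptions of Theorem~\ref{thm:main}, suppose that at least one $h_i$ is observable. Then
\begin{itemize}
\item[(i)] $\X_0$ is certified by a strict HOBF if and only if $\X_0\cup\E$ is robustly safe;
\item[(ii)] for every trapping region $\sP$ with $\E\subseteq\sP\subseteq\sS^\circ$ and every $\eps>0$, some strict HOBF satisfies $\sP\subseteq\C\subseteq\{x:|x|_{\sP}<\eps\}$.
\end{itemize}
\end{corollary}

Observability is generic and analytic data are dense, which gives a statement for smooth systems.

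\begin{corollary}\label{cor:smooth}
Fix a nonempty compact set $\X_0$. Among the smooth pairs $(f,h)$ for which $\sS$ is compact and $\X_0\cup\E$ is robustly safe, those for which a strict HOBF certifies $\X_0$ form an open and dense subset in the Whitney $C^\infty$ topology.
\end{corollary}
\noindent\textbf{Proof.} See Appendix V for both corollaries.\hfill$\Box$

\section{Illustrative Example}\label{sec:example}

This section shows that $\delta=0$ cannot be allowed in \eqref{eq:slope}. Consider the planar oscillator
\begin{equation}\label{eq:ex}
\dot x=(|x|^2-1)(4-|x|^2)\,x+(-x_2,x_1)^T.
\end{equation}
In polar coordinates, $\dot\rho=\rho(\rho^2-1)(4-\rho^2)$ and $\dot\theta=1$. The origin and the cycle $\rho=2$ are attracting, and the cycle $\Gamma=\{\rho=1\}$ is repelling. The initial set is $\X_0=\{\rho=2\}$. The constraints
\[
h_1(x)=\Big(x_1-\frac32\Big)^2+x_2^2-\frac1{16},\qquad h_2(x)=9-|x|^2
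\]
describe a circular obstacle between the cycles and a bounded workspace. Note that $h_1=\rho^2-3\rho\cos\theta+35/16$.

\subsection{Linear Gains}

Let $\alpha_{i,k}(s)=a_{i,k}s$ with $a_{i,k}>0$, let $r$ be arbitrary, and suppose that $\X_0\subseteq\C$. For $x\in\Gamma$,
\[
h_1(\varphi_t(x))=\tfrac12h_1(\varphi_t(2x))+\tfrac3{32},\qquad h_2(\varphi_t(x))=8.
\]
Since the recursion is linear and $2x\in\X_0$, for all $k<r$ we get
\begin{align*}
\eta_{1,k}(x)&=\tfrac12\eta_{1,k}(2x)+\tfrac3{32}a_{1,1}\cdots a_{1,k}>0,\\
\eta_{2,k}(x)&=8a_{2,1}\cdots a_{2,k}>0.
\end{align*}
Thus $\C$ contains a neighborhood of $\Gamma$. The solution through the center of the obstacle approaches $\Gamma$ as $t\to-\infty$. It therefore passes through $\C$ and later leaves $\sS$. Hence, with linear gains, no set \eqref{eq:C} containing $\X_0$ is forward invariant, whatever the order.

\subsection{Nonlinear Gains}

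The set $\sP=\{\rho\le0.5\}\cup\{1.9\le\rho\le2.1\}$ is a trapping region in $\sS^\circ$. Let $x\in\hP$. The hull condition for $h_2$ says that $|x|\in\{0,1,2\}$ or $|x|=|z|$ for some $z\in\sP$. Thus $x\in\sP\cup\Gamma$.

On $\Gamma$, the signal $h_1$ is nonconstant and has time average $51/16$. Along solutions from $\sP$, its time average is $35/16$ or $99/16$. By analyticity, states related by $\sim_1$ have the same signal for all $t\ge0$. Hence $x\notin\Gamma$, and $\hP=\sP$.

By Theorem~\ref{thm:main}, for every $\delta\in(0,1)$ there are gains satisfying \eqref{eq:slope} for which $h$ is a strict HOBF certifying $\X_0$.

\section{Conclusions}\label{sec:concl}

For autonomous analytic systems with analytic constraints and a compact safe set, we characterized the initial sets that strict HOBFs can certify. When a constraint function is observable, the only requirement beyond robust safety of the initial set is robust safety of the equilibria in the safe set. Nonlinear gains are essential for this conclusion. The result concerns expressive power, and the construction is not a practical design procedure. Quantitative bounds on the order and a corresponding theorem for large external inputs are not obtained here.

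\section*{Appendix I: Proof of Lemma~\ref{lem:nec}}

(i) Inequality \eqref{eq:last} holds on an open neighborhood $\mathcal U$ of the compact set $\C$. Consider a solution from $\C$ on an interval on which it stays in $\mathcal U$. Suppose that $\eta_{i,k}>0$ along it for $t>0$, which is true for $k=r$. By \eqref{eq:rec}, $\eta_{i,k-1}$ has a positive derivative at every $t>0$ at which it is nonpositive. Since it starts nonnegative, it is positive for all $t>0$. By downward induction, the solution lies in $\C^\circ$ for $t>0$. It therefore never leaves $\mathcal U$, and it exists for all $t\ge0$.

(ii) By induction and the chain rule, $\eta_{i,k}(x)$ is a function of $J_kh_i(x)$ that depends only on the gains. Thus $x\sim_i z$ implies $\eta_{i,k}(x)=\eta_{i,k}(z)$. If $x\in\E_i\cap\sS$, then $J_kh_i(x)$ is the jet of a constant signal, so
\[
\eta_{i,k}(x)=\alpha_{i,k}\circ\cdots\circ\alpha_{i,1}(h_i(x))\ge0.
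\]
Hence every point of $\hP$ satisfies the inequalities in \eqref{eq:C}.

(iii) By (ii), $\E=\varphi_1(\E)\subseteq\varphi_1(\C)$. By (i), there is a compact set $\N\subseteq\C^\circ$ whose interior contains $\X_0\cup\varphi_1(\C)$. The set
\begin{equation}\label{eq:P}
\sP=\bigcup_{0\le t\le1}\varphi_t(\N)
\end{equation}
is a compact subset of $\C^\circ$. Fix a compact neighborhood of $\sP$ in $\C^\circ$. By Gronwall's inequality, for small $\eps$ every $\eps$-solution from $\N$ stays in this neighborhood on $[0,1]$ and is in $\N$ at time $1$. Iteration proves (iii).

\section*{Appendix II: Proof of Lemma~\ref{lem:shift}}

Let $y(t)=F(\varphi_t(x))$. This function is jointly analytic in $(t,x)$ near $[0,T]\times\Q$. Hence there are constants $M,A$ such that $|y^{(j)}(t)|\le MA^jj!$ on this set for all $j$. With $\tau_l=1/(\lambda l)$,
\[
F_k(x)=\prod_{l=1}^k(1+\tau_l\partial_{s_l})\,y(s_1+\cdots+s_k)\Big|_{s=0}.
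\]
In each variable, apply Taylor's formula
\[
g(0)+\tau g'(0)=g(\tau)-\int_0^\tau(\tau-s)g''(s)\,ds.
\]
The term without integrals is $y(T_k)$. The term with integrals in a set $I$ of $j$ variables is bounded by $MA^{2j}(2j)!\prod_{l\in I}(\tau_l^2/2)$. The product formula for $\sinh(\pi z)/(\pi z)$ gives $\sum_{|I|=j}\prod_{l\in I}l^{-2}\le\pi^{2j}/(2j+1)!$. For $\lambda\ge\pi A$, it follows that
\[
|F_k(x)-y(T_k)|\le M\sum_{j\ge1}\Big(\frac{\pi^2A^2}{2\lambda^2}\Big)^j\le\frac{M\pi^2A^2}{\lambda^2}.
\]

\section*{Appendix III: Proof of Lemma~\ref{lem:sep}}
\setcounter{subsection}{0}

In this appendix, $h$ stands for the scalar function $h_i$. If $\Z$ is empty, take $F=h$. Assume from now on that it is not.

\subsection{Reduction to Finitely Many Derivatives}

Let $z\in\Z$. The compact sets $\{x\in\sP:J_Nh(x)=J_Nh(z)\}$ decrease with $N$ and have empty intersection. Hence $J_Nh(z)\notin J_Nh(\sP)$ for some $N$, and the same holds near $z$. The signal $h(\varphi_t(z))$ is analytic and nonconstant, so $h\,Lh\ne0$ at $\varphi_t(z)$ for all small $t>0$.

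Both properties therefore hold on a compact neighborhood of $\varphi_{t_z}(z)$ for some $t_z\in(0,t_0/2]$. Solutions starting near $z$ are in this neighborhood at time $t_z$. A finite subcover of $\Z$ yields an integer $N\ge1$ and a compact set $\Y$ such that every solution from $\Z$ meets $\Y$ by time $t_0/2$, and
\begin{equation}\label{eq:Y}
J_Nh(\Y)\cap J_Nh(\sP)=\emptyset,\qquad h\,Lh\ne0\text{ on }\Y.
\end{equation}
It suffices to prove the lemma with $\Y$ and $t_0/2$ in place of $\Z$ and $t_0$ in (ii).

\subsection{A Separating Sum of Scalar Functions}

\begin{claim}\label{cl:ridge}
There are an integer $B$, numbers $\sigma_1,\ldots,\sigma_{B+2}>0$ and continuous functions $g_0,\ldots,g_B:\R\to[0,\infty)$ with the following properties. The functions
\[
q_0=h,\qquad q_b=(1+\sigma_bL)q_{b-1},\quad 1\le b\le B+2,
\]
are positive on $\sP$, we have $q_b\,Lq_b\ne0$ on $\Y$ for $b\le B$, and
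\begin{equation}\label{eq:env}
\begin{aligned}
\textstyle\sum_{b=0}^Bg_b(q_b)&<q_{B+2}\quad\text{on }\sP,\\
\textstyle\sum_{b=0}^Bg_b(q_b)&>q_{B+2}\quad\text{on }\Y.
\end{aligned}
\end{equation}
\end{claim}

\textbf{Proof of Claim~\ref{cl:ridge}.}
Write $y_j=L^jh$. By \eqref{eq:Y} and the Weierstrass theorem, some polynomial $\Pi(y_0,\ldots,y_N)$ is negative on $\sP$ and positive on $\Y$. Give $y_j$ the weight $j$, and let $W\ge N$ bound the weights of the monomials of $\Pi$.

For positive numbers $u_1,u_2,\ldots$, let $e(b)\in\R^W$ be the vector of coefficients of $X,\ldots,X^W$ in $\prod_{l\le b}(1+u_lX)$. We choose $u_1,\ldots,u_B$ so that no nonzero polynomial of degree at most $W$ vanishes at all of $e(0),\ldots,e(B)$.

To see that this is possible, fix $u_1,\ldots,u_b$ and vary the next $W$ numbers. The coefficients of the product of the $W$ new factors fill a set with nonempty interior, since having distinct negative roots is an open condition. Multiplication by the fixed factors modulo $X^{W+1}$ is an invertible affine map of these coefficients. Thus $e(b+W)$ can avoid the zero set of any given nonzero polynomial. In this way, the dimension of the space of vanishing polynomials can be reduced until it is zero.

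Consequently, for each multi-index $\nu=(\nu_1,\ldots,\nu_W)$ with $|\nu|\le W$, there are numbers $\beta_b$ such that $\sum_b\beta_be(b)^\mu$ equals $1$ for $\mu=\nu$ and $0$ for all other $\mu$ with $|\mu|\le W$.

Now take $\sigma_l=\sigma u_l$ for $l\le B$. As $\sigma\to0$,
\[
q_b=y_0+\sum_{j=1}^W\sigma^je_j(b)y_j+O(\sigma^{W+1})
\]
uniformly on $\sP\cup\Y$. Consider a monomial $y_0^{d-|\nu|}y_1^{\nu_1}\cdots y_W^{\nu_W}$ of $\Pi$, with degree $d$ and weight $w=\sum_jj\nu_j\le W$. Every $\mu$ of weight at most $W$ has $|\mu|\le W$. Hence the multinomial theorem gives
\[
\sum_{b=0}^B\beta_bq_b^d
=C_{d,\nu}\,\sigma^wy_0^{d-|\nu|}y_1^{\nu_1}\cdots y_W^{\nu_W}+O(\sigma^{W+1})
\]
with $C_{d,\nu}>0$. Divide by $C_{d,\nu}\sigma^w$ and combine the monomials. This gives polynomials $G_b$, depending on $\sigma$, with $\sum_bG_b(q_b)=\Pi+O(\sigma)$. Also, $q_b\to h$ and $Lq_b\to Lh$ uniformly on $\sP\cup\Y$. Fix $\sigma$ so small that $\sum_bG_b(q_b)$ is negative on $\sP$ and positive on $\Y$, that $q_b>0$ on $\sP$, and that $q_bLq_b\ne0$ on $\Y$.

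Choose $M>0$ with $G_b(q_b)+M\ge0$ on $\sP\cup\Y$ for all $b$, and choose $0<\kappa<\min_{\sP}q_B$. Put
\[
g_b=\frac{\kappa}{(B+1)M}\max\{G_b+M,0\}.
\]
Then $\sum_bg_b(q_b)$ is less than $\kappa$ on $\sP$ and greater than $\kappa$ on $\Y$. After adding $\max\{s-\kappa,0\}$ to $g_B(s)$, we obtain \eqref{eq:env} with $q_B$ on the right. Sufficiently small $\sigma_{B+1}$ and $\sigma_{B+2}$ complete the construction.\hfill$\Box$

\subsection{Propagation of Oscillations}

Fix a compact neighborhood $\Q$ of $\sP\cup\Y$. Let $\omega_0,\ldots,\omega_B>0$ be frequencies, to be chosen later, and put $\xi_b=\omega_bLq_b$. We construct chains that depend on a small parameter $\eps$ but have a fixed number of steps.

For a family of smooth functions, write $v_\eps=\OO(\eps^m)$ if for every $l\ge0$ there is $C_l$ such that
\[
\sup_{\Q}|L^lv_\eps|\le C_l\,\eps^{m-l}
\]
for all small $\eps$. Applying $L$ lowers the exponent by one, and exponents add under multiplication. By the chain rule, a fixed smooth function of an $\OO(1)$ family is $\OO(1)$. Also, $e^{\ii\omega_bq_b/\eps}=\OO(1)$.

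Every member of the chain will have the form
\begin{equation}\label{eq:form}
\zeta=\bar\zeta+\eps^m\operatorname{Re}\sum_{b=0}^BA_be^{\ii\omega_bq_b/\eps}+\OO(\eps^{m+1}).
\end{equation}
Here $\bar\zeta=q+\eps\tilde q+\cdots$ is a polynomial in $\eps$ whose coefficients are real smooth functions. The amplitudes $A_b$ are complex smooth functions independent of $\eps$. We use two types of steps.

\emph{Long step:} $\zeta^+=\zeta+\sigma L\zeta$, with $\sigma$ independent of $\eps$. Differentiating \eqref{eq:form} shows that the form is preserved, with
\begin{equation}\label{eq:long}
\bar\zeta^+=(1+\sigma L)\bar\zeta,\quad m^+=m-1,\quad A_b^+=\ii\sigma\xi_bA_b.
\end{equation}

\emph{Short step:} Suppose that $m\ge2$ and $q=q_b$. Let $c>0$ and $\beta\in\R$, and let $a(s)$ be $se^{-s^2}$ times a real polynomial. Put
\begin{equation}\label{eq:short}
\zeta^+=\zeta+\eps^m\beta\,a(\zeta)\cos(\omega_b\zeta/\eps)+c\eps L\zeta.
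\end{equation}
This is \eqref{eq:step} with $\psi(s)=s+\eps^m\beta a(s)\cos(\omega_bs/\eps)$. The function $\psi$ is analytic and vanishes at zero. Since $a$ and $a'$ are bounded and $m\ge2$, it satisfies $|\psi'-1|\le\delta$ on $\R$ for small $\eps$.

Because $m\ge2$, we have $\zeta=q_b+\eps\tilde q+\OO(\eps^2)$. Taylor's formula with integral remainder then gives
\[
a(\zeta)e^{\ii\omega_b\zeta/\eps}=a(q_b)e^{\ii\omega_b\tilde q}e^{\ii\omega_bq_b/\eps}+\OO(\eps).
\]
Thus \eqref{eq:short} preserves \eqref{eq:form}, with $\bar\zeta^+=(1+c\eps L)\bar\zeta$, the same $m$ and $q$, and
\begin{equation}\label{eq:update}
\begin{aligned}
\tilde q^+&=\tilde q+cLq_b,\\
A_{j}^+&=(1+\ii c\xi_{j})A_{j},\qquad j\ne b,\\
A_b^+&=(1+\ii c\xi_b)A_b+\beta a(q_b)e^{\ii\omega_b\tilde q}.
\end{aligned}
\end{equation}

\emph{Blocks of short steps:} Let $P$ be a real polynomial of degree $\ell$, and define real numbers $\beta_0,\ldots,\beta_\ell$ by
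\[
\sum_{k=0}^\ell\beta_kX^k=P\big(2(1-X)/c^2\big).
\]
Start with $A_b=0$ and apply $\ell+1$ short steps with these coefficients, keeping $a$ and $c$ fixed. Let $\tilde q$ denote its value at the start of the block. By \eqref{eq:update}, the resulting amplitude is
\begin{align*}
A_b&=a(q_b)e^{\ii\omega_b\tilde q}\sum_{k=0}^\ell\beta_ke^{\ii kc\xi_b}(1+\ii c\xi_b)^{\ell-k}\\
&=a(q_b)e^{\ii\omega_b\tilde q}(1+\ii c\xi_b)^\ell P\big(2(1-\chi)/c^2\big),
\end{align*}
where
\[
\chi=\frac{e^{\ii c\xi_b}}{1+\ii c\xi_b}=1-\frac{c^2\xi_b^2}{2}+O(c^3).
\]
As $c\to0$, we therefore have $|A_b|\to|a(q_b)P(\xi_b^2)|$ uniformly on $\Q$. The other amplitudes are multiplied by factors that tend uniformly to one.

\emph{The complete chain:} Start from $\zeta=h$, with $m=B+2$ and all amplitudes zero. For $b=0,\ldots,B$, apply a block at $q_b$ with data $a_b,P_b$, followed by the long step with $\sigma_{b+1}$. Block $b$ is applied with $m=m_b:=B+2-b\ge2$, as required. Finish with the long step with $\sigma_{B+2}$.

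By \eqref{eq:long}, the last function is
\begin{equation}\label{eq:F}
F=q_{B+2}+\operatorname{Re}\sum_{b=0}^BA_be^{\ii\omega_bq_b/\eps}+O(\eps)
\end{equation}
uniformly on $\Q$. Its amplitudes satisfy, uniformly on $\Q$,
\begin{equation}\label{eq:amp}
\lim_{c\to0}|A_b|=|a_b(q_b)P_b(\xi_b^2)|\,|\xi_b|^{m_b}\sigma_{b+1}\cdots\sigma_{B+2}.
\end{equation}
Every earlier member has $m\ge1$. As $\eps\to0$, it tends uniformly on $\Q$ to one of $q_0,\ldots,q_{B+1}$, so it is positive on $\sP$ for small $\eps$.

\subsection{Choice of the Parameters}

We choose the frequencies first, then $a_b$ and $P_b$, then $c$, and finally $\eps$.

By \eqref{eq:env}, there is $\gamma\in(0,1)$ with $\gamma\sum_bg_b(q_b)>q_{B+2}$ on $\Y$. Take $\omega_b=\Lambda^b$. Each $|Lq_b|$ is bounded above and away from zero on $\Y$. Hence, for large $\Lambda$,
\begin{equation}\label{eq:lac}
2\pi\sum_{j>b}\frac{|\xi_b|}{|\xi_j|}\le\arccos\gamma\quad\text{on }\Y,\quad 0\le b\le B.
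\end{equation}

Let $\underline\xi_b=\min_{\Y}|\xi_b|>0$. The compact set $q_b(\sP\cup\Y)$ does not contain zero. By the Weierstrass theorem, $a_b$ can therefore approximate $g_b$ uniformly on this set. Likewise, $P_b$ can approximate
\[
s\mapsto\big(\sigma_{b+1}\cdots\sigma_{B+2}\big)^{-1}\max\{s,\underline\xi_b^2\}^{-m_b/2}
\]
uniformly on $[0,\max_{\Q}\xi_b^2]$. The right side of \eqref{eq:amp} is then as close as we wish, on $\sP\cup\Y$, to
\[
g_b(q_b)\min\{1,|\xi_b|/\underline\xi_b\}^{m_b}.
\]
This is at most $g_b(q_b)$ on $\sP$ and equals $g_b(q_b)$ on $\Y$. We can thus fix $a_b$, $P_b$ and then $c$ such that
\begin{equation}\label{eq:final}
\sum_b|A_b|<q_{B+2}\text{ on }\sP,\qquad
\gamma\sum_b|A_b|>q_{B+2}\text{ on }\Y.
\end{equation}
By \eqref{eq:F}, $F>0$ on $\sP$ for small $\eps$. This proves (i).

To prove (ii), let $z\in\Y$ and $\bar s=2\pi\sum_b1/\underline\xi_b$. For $0\le s\le\bar s$ and small $\eps$, the point $\varphi_{\eps s}(z)$ lies in $\Q$, and
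\[
q_b(\varphi_{\eps s}(z))=q_b(z)+\eps sLq_b(z)+O(\eps^2).
\]
Hence \eqref{eq:F} gives
\begin{align*}
F(\varphi_{\eps s}(z))={}&q_{B+2}(z)\\
&+\sum_b|A_b(z)|\cos\big(\xi_b(z)s+\vartheta_b\big)+O(\eps),
\end{align*}
uniformly in $z$ and $s$. The phases $\vartheta_b$ depend on $z$ and $\eps$ but not on $s$.

Put $s_{-1}=0$, and let $s_b$ be the first $s\ge s_{b-1}$ at which the $b$th cosine equals $-1$. Then $s_b-s_{b-1}\le2\pi/|\xi_b(z)|$, so $s_B\le\bar s$. By \eqref{eq:lac}, $|\xi_b(z)|(s_B-s_b)\le\arccos\gamma$. Every cosine is therefore at most $-\gamma$ at $s=s_B$. By \eqref{eq:final} and compactness, for all small $\eps$ we have $F(\varphi_{\eps s_B}(z))<0$ for every $z\in\Y$. Taking also $\eps\bar s\le t_0/2$ proves (ii).

\section*{Appendix IV: Proof of Theorem~\ref{thm:main}}
\setcounter{subsection}{0}

\subsection{Proof that (i) Implies (ii)}

Take the compact set $\sP$ in \eqref{eq:P}. It satisfies $\X_0\subseteq\sP\subseteq\C^\circ\subseteq\sS^\circ$, and it is forward invariant because $\varphi_1(\N)\subseteq\N$. By Lemma~\ref{lem:nec}(ii),
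\[
\varphi_1(\hP)\subseteq\varphi_1(\C)\subseteq\Int\N\subseteq\Int\sP.
\]

\subsection{Proof that (ii) Implies (i) and the Last Assertion}

The states whose solutions reach $\Int\sP$ form an open set containing $\hP$. Choose a compact neighborhood $\N$ of $\hP$ inside both this set and $\mathcal U$. Choose $t_0>0$ such that all solutions from $\sS$ exist on $[0,t_0]$. By compactness and the invariance of $\sP$, there is $T>t_0$ such that
\begin{equation}\label{eq:enter}
\varphi_t(\N\cup\mathcal R)\subseteq\sP,\qquad\forall t\ge T.
\end{equation}

Let $\mathcal G_i$ be the open set of states that are not in $\E_i$ and are not related by $\sim_i$ to any point of $\sP$. By the definition of the hull, these sets cover the compact set $\sS\setminus\Int\N$. Hence
\[
\sS\setminus\Int\N=\Z_1\cup\cdots\cup\Z_p
\]
with compact sets $\Z_i\subseteq\mathcal G_i$. Apply Lemma~\ref{lem:sep} to $h_i$, $\sP$ and $\Z_i$. We obtain a $\delta$-chain of some length $r_i$ ending in an analytic function $F^i$. By compactness, there is $\kappa>0$ such that, for all $i$,
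\begin{equation}\label{eq:margin}
F^i\ge\kappa\text{ on }\sP,\qquad
\min_{0\le t\le t_0}F^i\circ\varphi_t\le-\kappa\text{ on }\Z_i.
\end{equation}

Continue each chain by the functions $F^i_k$ of \eqref{eq:shift}. Let $\ell$ be the first index with $T_\ell\ge T$, put $r=\ell+\max_ir_i$, and stop chain $i$ at $\ell_i=r-r_i$. All chains then have length $r$. The $r_i$ do not depend on $\lambda$, and consecutive times $T_k$ differ by at most $1/\lambda$. Thus $T\le T_{\ell_i}\le T+1$ for large $\lambda$.

Apply Lemma~\ref{lem:shift} on $\N\cup\mathcal R$ with horizon $T+1$, and on $\Z_i$ with horizon $t_0$. For large $\lambda$, we obtain three facts.
\begin{itemize}
\item $F^i_k>0$ on $\sP$ for all $k\le\ell_i$, by \eqref{eq:margin} and the invariance of $\sP$.
\item Each $z\in\Z_i$ satisfies $F^i_k(z)<0$ for some $k$ with $T_k\le t_0$, and hence $k<\ell_i$. This follows from \eqref{eq:margin} and the uniform continuity of $F^i(\varphi_t(z))$ on $[0,t_0]\times\Z_i$.
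\item $F^i_{\ell_i}>0$ on $\N\cup\mathcal R$, by \eqref{eq:enter} and \eqref{eq:margin}.
\end{itemize}

Convert the chains to the form \eqref{eq:rec} by \eqref{eq:gain}. This preserves all signs and gives analytic gains satisfying \eqref{eq:slope}. The first fact and Lemma~\ref{lem:sep}(i) give $\sP\subseteq\C^\circ$. The second gives $\C\subseteq\N\subseteq\mathcal U$. The third gives $\eta_{i,r}>0$ on $\C\cup\mathcal R$. Thus $h$ is a strict HOBF with all the stated properties.

\section*{Appendix V: Proofs of the Corollaries}
\setcounter{subsection}{0}

\subsection{Proof of Corollary~\ref{cor:obs}}

Let $h_i$ be observable and $x\in\E_i\cap\sS$. The signal $h_i(\varphi_t(x))$ is constant, so $\varphi_t(x)\sim_i x$ for small $t$. Hence $x$ is an equilibrium. It follows that $\hP=\sP\cup\E$ for every compact $\sP\subseteq\sS$. A trapping region with $\E\subseteq\sP\subseteq\sS^\circ$ therefore satisfies condition (ii) of Theorem~\ref{thm:main} with $\X_0=\sP$, and \eqref{eq:sandwich} proves part (ii) of the corollary.

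In part (i), necessity is Lemma~\ref{lem:nec}(iii). For sufficiency we use the perturbed reachable set, as in \cite{ratschan}. Let $\mathcal A$ be the set of all points of the $\eps$-solutions in Definition~\ref{def:robust}, with $\X=\X_0\cup\E$. Its closure $\sP$ is compact and forward invariant, and $\X_0\cup\E\subseteq\sP\subseteq\sS^\circ$.

Let $x\in\sP$ and $t>0$. For $z\in\mathcal A$ close enough to $x$ and all small $v\in\R^n$, the curve
\[
s\mapsto\varphi_s(x)+(1-s/t)(z-x)+(s/t)v,\qquad 0\le s\le t,
\]
is an $\eps$-solution from $z$ to $\varphi_t(x)+v$. Thus $\varphi_t(x)\in\Int\sP$. So $\sP$ is a trapping region with $\hP=\sP$, and Theorem~\ref{thm:main} applies.

\subsection{Proof of Corollary~\ref{cor:smooth}}

Let $\mathfrak R$ be the set of pairs in the statement, and let $\mathfrak C\subseteq\mathfrak R$ consist of the certified pairs. A perturbation that is small in the Whitney topology keeps $\sS$ and $\E$ inside prescribed neighborhoods of the original sets. It also keeps $h$ positive on the compact set of Definition~\ref{def:robust}, and its $\eps/2$-solutions are $\eps$-solutions of the original system. Hence $\mathfrak R$ is open.

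With the gains fixed, the $\eta_{i,k}$ vary continuously with $(f,h)$, uniformly on compact sets. The perturbed set $\C$ thus lies in any prescribed neighborhood of the original one. The strict inequalities of Definition~\ref{def:hobf} persist, so $\mathfrak C$ is open.

For density, we use two published results. First, on a compact $n$-dimensional manifold, $J_{2n}h_1$ is an embedding for generic smooth pairs $(f,h_1)$ \cite[Thm.~3]{takens}. Second, analytic maps are dense in the Whitney $C^\infty$ topology \cite[Ch.~2, Sec.~5]{hirsch}.

Given a pair in $\mathfrak R$, take a closed ball with $\sS$ in its interior. Extend $(f,h_1)$ from a larger ball to the sphere, apply the first result, and transfer the perturbation back with a cutoff. This gives an arbitrarily close pair in $\mathfrak R$ for which $J_{2n}h_1$ embeds the closed ball. Embedding a compact ball is an open condition, so by the second result the pair may be taken analytic. Then $h_1$ is observable, and the pair belongs to $\mathfrak C$ by Corollary~\ref{cor:obs}.

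\end{document}
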